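# Shock-and-Hold Interventions on a Coupled SIS Epidemic Model with Polar Opinions: A Bicriteria Guarantee and the Cost of Eradication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least long-run budget with which opinion interventions can eradicate a networked SIS epidemic coupled with polar opinion dynamics. Each community $i$ is assumed to give its own opinion weight at least $\min\{\sqrt{\theta_i},1/2\}$, where $\theta_i$ is the weight it gives to infection data. A *shock-and-hold* campaign drives selected communities to the stubborn extreme once and keeps them there. For any attainable decay rate $\gamma>0$, we construct such a campaign whose cost is at most $96\chi\Lambda/\varepsilon$ times that of any time-varying or feedback policy attaining rate $\gamma+\varepsilon$. Here $\chi=\max_i\theta_i/\min_i\theta_i$, and $\Lambda$ measures the sensitivity of the epidemic rates to opinions. The networks may be directed, and their size does not enter. Improving the order $1/\varepsilon$ is NP-hard when only some communities can be addressed. Finally, for symmetric social weights, a common $\theta$, unrestricted access and a nonlocalized epidemic, we bound the optimal budget through the Laplacian resolvent. On large expanders it has order $\theta^2$ per community, whereas every stabilizing constant campaign needs at least order $\theta/\log(e/\theta)$.

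## I. Introduction

Networked compartmental models are a standard tool for predicting and controlling infectious diseases. In the SIS model, recovery gives no immunity, and a spectral radius decides whether the disease persists [1]. Since infection and recovery rates depend on how seriously people take the disease, this model has been coupled with opinion dynamics [2], [3].

Xu, Masada, and Ishii [4] coupled it with the polar opinion dynamics of [5], in which a community listens less to its neighbors as it becomes more concerned. They identified a moderate regime where the epidemic can be eradicated by raising opinions. They then asked how a limited budget should be spent, formulated the question for constant inputs, and mentioned the placement of stubborn agents as an alternative. Their response algorithm leaves this optimization to the literature. The same question is listed as future work for a related model in [6].

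The available results do not answer it. Eradication through opinions is treated in [3], [7] by sufficient conditions. Static allocation of resources directly to epidemic rates is a geometric program [8], and deleting nodes or edges to reduce the spectral radius admits polylogarithmic bicriteria approximations [9]. Dynamic curing of stochastic epidemics, without opinions, is studied in [10]. On the opinion side, [11]–[13] optimize equilibrium opinions by placing stubborn agents or changing susceptibilities, and [14] studies the cost of maintaining opinion levels. The problem of [4] differs in that the input itself changes the susceptibilities. The best policy may therefore be time-varying, and the epidemic is then governed by a product of different matrices. To our knowledge, no approximation guarantee was known for it.

This paper makes three contributions, all under Assumption 1 below.

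1. We compare stubborn sets with *all* policies. An algorithm finds a shock-and-hold campaign with any attainable decay rate $\gamma>0$, at most $96\chi\Lambda/\varepsilon$ times as expensive as the best policy with rate $\gamma+\varepsilon$ (Theorem 1).
2. With restricted access to communities, improving the order $1/\varepsilon$ is NP-hard, whatever class of policies is used (Theorem 2).
3. For symmetric social weights, a common $\theta$ and unrestricted access, we give upper and lower bounds on the optimal budget. They match in order on expanders and tori when the epidemic is not localized. They show that constant campaigns can be suboptimal by an unbounded factor, and that the saving disappears under DeGroot dynamics (Theorem 3).

The main tools are a bound on every controlled opinion trajectory by hitting probabilities, and an $\varepsilon$-net lemma for random walks with no logarithmic loss. The notion of a net comes from [15], and our algorithm adapts the reweighting method of [16].

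Section II states the model and the problem. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbf 0,\mathbf 1$ for the all-zero and all-one vectors. Inequalities and the positive part $(\cdot)^+$ act entrywise. The spectral radius is $\rho(\cdot)$, logarithms are natural, and $\asymp$ means equality up to constant factors.

## II. Preliminaries and Problem Formulation

### A. Graphs and Random Walks

The $n$ communities are linked by a directed physical graph $\mathcal G_P$ and by a social network with row-stochastic matrix $W=[w_{ij}]$. Consider the Markov chain with transition matrix $W$. Let $\tau_j$ and $\tau_S$ be the first times $t\ge0$, possibly infinite, at which it visits a node $j$ and a set $S$. Define

$$H^S_{ij}=\mathbb P_i(\tau_j<\tau_S).$$

This matrix is obtained by solving linear systems. Its rows and columns indexed by $S$ vanish, and it decreases as $S$ grows. Conditioning on the first step gives

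$$H^S_{ii}=1,\qquad (WH^S)_{ij}\le H^S_{ij}\qquad (i\notin S,\ j\in[n]).\tag{1}$$

### B. Controlled SIS-Opinion Model

Let $x_i(k)\in[0,1]$ be the infected fraction of community $i$ and $z_i(k)\in[0,1]$ its opinion. At opinion $t$, the recovery rate is $\hat\delta_i(t)=\delta_{\min}+(\delta_i-\delta_{\min})t$. The infection rate is $\hat\beta_{ij}(t)=\beta_{ij}-(\beta_{ij}-\beta_{\min})t$ if $(j,i)$ is an edge of $\mathcal G_P$, and zero otherwise. The model of [4] with input $u(k)\ge\mathbf 0$ is

$$x_i(k+1)=\big(1-\hat\delta_i(z_i(k))\big)x_i(k)+(1-x_i(k))\sum_j\hat\beta_{ij}(z_i(k))x_j(k),\tag{2}$$

$$z_i(k+1)=\min\{1,\ \theta_ix_i(k)+F_i(z(k))+u_i(k)\},\tag{3}$$

where $\theta_i\in(0,1)$ and

$$F_i(z)=(1-\theta_i)\big[z_i+(1-z_i)\big((Wz)_i-z_i\big)\big]\in[0,1-\theta_i].\tag{4}$$

We added the truncation in (3) to keep opinions in $[0,1]$. Inputs vanish outside a given set $\mathcal A\subseteq[n]$ of accessible communities. Put $\underline\theta=\min_i\theta_i$ and $\chi=\max_i\theta_i/\underline\theta$.

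Let $M(z)$ have entries $M_{ij}(z_i)=(1-\hat\delta_i(z_i))\mathbb 1_{\{i=j\}}+\hat\beta_{ij}(z_i)$. The SIS-opinion reproduction number of [4] is $R(z)=\rho(M(z))$. It is nonincreasing in $z$, with extremes $R_{\max}=R(\mathbf 0)$ and $R_{\min}=R(\mathbf 1)$.

**Assumption 1.** The graph $\mathcal G_P$ is strongly connected, $0<\delta_{\min}\le\delta_i<1$, $0<\beta_{\min}\le\beta_{ij}$ on edges, and $\sum_j\hat\beta_{ij}(0)\le1$. The epidemic is moderate: $R_{\min}<1<R_{\max}$. Finally, $w_{ii}\ge\min\{\sqrt{\theta_i},1/2\}$ for all $i$.

The last condition strengthens the requirement $w_{ii}>0$ of [4]. For fixed positive self-weights, it holds once the $\theta_i$ are small. The social network need not be connected.

By (2), $x(k)$ stays in $[0,1]^n$ and satisfies

$$(1-\|x(k)\|_\infty)M(z(k))x(k)\le x(k+1)\le M(z(k))x(k).\tag{5}$$

If $x(0)\ne\mathbf 0$, then all entries of $x(k)$ are positive for $k\ge n$, because $\delta_i<1$ and $\mathcal G_P$ is strongly connected.

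Set $\ell_{ij}=M_{ij}(0)/M_{ij}(1)-1$ for the nonzero entries of $M$, and $\ell_{ij}=0$ otherwise. For a nonzero entry, $\log M_{ij}(\cdot)$ is nonincreasing and $\ell_{ij}$-Lipschitz. The *sensitivity* of the epidemic is

$$\Lambda=\max_i\Big[\ell_{ii}+\Big(1-\frac{M_{ii}(1)}{R_{\max}}\Big)\max_{j\ne i}\ell_{ij}\Big].\tag{6}$$

Thus $0<\Lambda\le2\max_{i,j}\ell_{ij}$, a bound that involves only the relative changes of individual entries.

### C. Problem of Interest

A *campaign* is an arbitrary input sequence. Its *cost* is $\liminf_{T\to\infty}T^{-1}\sum_{k<T}\mathbf 1^\top u(k)$.

**Definition 1.** A campaign *attains rate* $\gamma\ge0$ if, for some initial state with $x(0)\neq\mathbf 0$,

$$x(k)\to\mathbf 0\quad\text{and}\quad\limsup_{k\to\infty}k^{-1}\log\|x(k)\|_\infty\le-\gamma .$$

The *eradication budget* $Q^*(\gamma)\in[0,\infty]$ is the infimum of the costs of these campaigns.

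Every feedback law produces an input sequence along its trajectory. Hence $Q^*(\gamma)$ is a lower bound for all policies, even those that may choose the initial state. We seek a simple campaign that works from every initial state and competes with this benchmark.

## III. Main Results

Assumption 1 is in force throughout.

### A. Shock-and-Hold Campaigns

The map $F$ need not be monotone. The following comparison property is a sufficient substitute.

**Lemma 1.** Let $y,z\in[0,1]^n$ and $i\in[n]$.

(i) If $F_i(y)\le y_i$ and $z\le y$, then $F_i(z)\le F_i(y)$.

(ii) Let $F_i(y)=y_i$, and let $v\ge\mathbf 0$ satisfy $(Wv)_i\le v_i$. For either choice of sign, $\pm(z-y)\le v$ implies $\pm(F_i(z)-y_i)\le(1-\underline\theta)v_i$.

*Proof.* With $e=z-y$ and $d=(Wy)_i-y_i$, expanding (4) gives

$$F_i(z)-F_i(y)=(1-\theta_i)\big[(z_i-d)e_i+(1-z_i)(We)_i\big].\tag{7}$$

We claim that $F_i(y)\le y_i$ implies $d\le w_{ii}$. We may assume $d>0$. Since $d\le(1-w_{ii})(1-y_i)$, the claim holds if $w_{ii}\ge1/2$. Otherwise, write $F_i(y)\le y_i$ as $(1-\theta_i)(1-y_i)d\le\theta_iy_i$. Using $1-y_i\ge d$, we get

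$$(1-\theta_i)d^2\le\theta_i(1-d)\le\theta_i(1-d^2),$$

so $d\le\sqrt{\theta_i}\le w_{ii}$.

The total coefficient of $e_i$ in the bracket of (7) is at least $w_{ii}-d$. Thus all coefficients are nonnegative, which proves (i). In (ii), we have $y_i<1$ and $(1-\theta_i)(1-y_i)d=\theta_iy_i$, so $d\ge0$. Replacing $\pm e$ by $v$ bounds the bracket by $(1-d)v_i\le v_i$. ∎

For $S\subseteq[n]$, consider the map that sets the coordinates in $S$ to $1$ and applies $F$ to the others. By Brouwer's theorem it has a fixed point $z^S\in[0,1]^n$:

$$z^S_i=1\quad(i\in S),\qquad z^S_i=F_i(z^S)\quad(i\notin S).$$

By Lemma 1(ii) with constant $v$, the iterates of this map converge to $z^S$ from any start, with error at most $(1-\underline\theta)^k$. In particular, $z^S$ is unique.

**Definition 2.** The *shock-and-hold campaign* on $S\subseteq\mathcal A$ applies $u_i(0)=1$ and $u_i(k)=\theta_i$, $k\ge1$, to each $i\in S$, and no input elsewhere. Its cost is $\sum_{i\in S}\theta_i$.

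**Proposition 1.** Under this campaign, $\|x(k)\|_\infty\le C\,R(z^S)^k\|x(0)\|_\infty$, where $C$ does not depend on $k$ or on the initial state.

*Proof.* Since $F_i(z)=1-\theta_i$ when $z_i=1$, we have $z_i(k)=1$ for $i\in S$ and $k\ge1$. Lemma 1(ii) and induction give $z(k)\ge z^S-(1-\underline\theta)^k\mathbf 1$. With $\ell=\max_{i,j}\ell_{ij}$, it follows from (5) that

$$x(k+1)\le\exp\big(\ell(1-\underline\theta)^k\big)M(z^S)x(k).$$

The product of the scalar factors is finite. Comparing $x(0)$ with the positive right Perron vector of $M(z^S)$ finishes the proof. ∎

A community at opinion $1$ ignores its neighbors but keeps influencing them. Holding it there costs $\theta_i$, however many communities it influences.

### B. A Necessary Condition for Eradication

For $y\in[0,1]^n$, let $l$ and $r$ be the positive left and right Perron vectors of $M(y)$, with $l^\top r=1$. Define the probability vector $\pi(y)$ by $\pi_i(y)=l_ir_i$. The next lemma uses the Jensen argument behind the variational formula for the principal eigenvalue [17]. It holds for any opinion sequence.

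**Lemma 2.** Fix $y$ and put $V(k)=\sum_i\pi_i(y)\log x_i(k)$. If $x(k)\in(0,1)^n$, then

$$V(k+1)\ge V(k)+\log R(y)-\Lambda\,\pi(y)^\top(z(k)-y)^++\log(1-\|x(k)\|_\infty).$$

*Proof.* The matrix $\Pi_{ij}=M_{ij}(y_i)r_j/(R(y)r_i)$ is stochastic, with stationary distribution $\pi(y)$. Summing over its nonzero entries,

$$\frac{(M(z)x)_i}{r_i}=R(y)\sum_j\Pi_{ij}\frac{M_{ij}(z_i)}{M_{ij}(y_i)}\frac{x_j}{r_j}.$$

Jensen's inequality gives

$$\log\frac{(M(z)x)_i}{r_i}\ge\log R(y)-(z_i-y_i)^+\sum_j\Pi_{ij}\ell_{ij}+\sum_j\Pi_{ij}\log\frac{x_j}{r_j}.$$

Since $\Pi_{ii}\ge M_{ii}(1)/R_{\max}$, (6) yields $\sum_j\Pi_{ij}\ell_{ij}\le\Lambda$. Now average over $i$ with weights $\pi_i(y)$ and use (5). ∎

The following proposition reduces an arbitrary campaign to a single vector, its average spending at each community.

**Proposition 2.** Suppose a campaign of finite cost $Q$ attains rate $\gamma$. Then there is a vector $p\ge\mathbf 0$, supported on $\mathcal A$ and with $\|p\|_1=Q/\underline\theta$, such that

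$$\log R(y)+\gamma\le\Lambda\,\pi(y)^\top\big[(z^S-y)^++H^Sp\big]\tag{8}$$

for all $S\subseteq[n]$ and all $y\in[0,1]^n$.

*Proof.* Take horizons $T\to\infty$ that realize the cost and along which $T^{-1}\sum_{k<T}u(k)$ converges. Write the limit as $\underline\theta p$. Along a trajectory that attains the rate, define

$$c(0)=\mathbf 1,\qquad c_i(k+1)=(1-\underline\theta)c_i(k)+u_i(k)+\theta_ix_i(k).$$

We claim that

$$z(k)\le z^S+H^Sc(k)\qquad\text{for all }k\text{ and }S.\tag{9}$$

This is clear in the coordinates of $S$, and at $k=0$ it follows from (1). Assume (9) at time $k$, and let $i\notin S$. By (1), Lemma 1(ii) applies to $z^S$ with $v=H^Sc(k)$. Hence

$$z_i(k+1)-z_i^S\le(1-\underline\theta)(H^Sc(k))_i+u_i(k)+\theta_ix_i(k)\le(H^Sc(k+1))_i,$$

where the last step uses $H^S\ge0$ and $H_{ii}^S=1$. This proves (9).

Summing the recursion for $c$ and using $x(k)\to\mathbf 0$, we obtain $\limsup T^{-1}\sum_{k<T}c(k)\le p$ along our horizons. Moreover, (9) gives $(z(k)-y)^+\le(z^S-y)^++H^Sc(k)$.

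Choose $k_0$ with $x(k)\in(0,1)^n$ for all $k\ge k_0$. Sum Lemma 2 over $k_0\le k<T$ and divide by $T$. Since $V(T)\le\log\|x(T)\|_\infty\le-\gamma T+o(T)$, letting $T\to\infty$ gives (8). ∎

### C. Small Sets That Intercept Random Walks

The quantity $(H^Sp)_i$ in (8) is the expected $p$-mass of the distinct nodes that the walk from $i$ visits before reaching $S$. We show that a small set makes it small for every $i$ at once. The construction combines a greedy choice of sinks, as in [18], with the idea of treating the remaining heavy part again, familiar from geometric nets [19].

**Lemma 3.** For any stochastic $W$, any $p\ge\mathbf 0$ and any $\eta>0$, there is a set $S$ in the support of $p$ with

$$|S|\le32\|p\|_1/\eta\qquad\text{and}\qquad H^Sp\le\eta\mathbf 1 .$$

*Proof.* We may assume $P=\|p\|_1>0$.

*Step 1: most starting points.* Start the walk from the distribution $p/P$. Put

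$$Y_S=\sum_jp_j\mathbb 1_{\{\tau_j<\tau_S\}},\qquad\Phi(S)=\mathbb EY_S=p^\top H^Sp/P .$$

On a given path, list the distinct nodes seen before $S$ as $j_1,j_2,\dots$, in order of first visit. Adding $j_s$ to $S$ lowers $Y_S$ by $\sum_{t\ge s}p_{j_t}$. Therefore

$$\sum_jp_j\,(Y_S-Y_{S\cup\{j\}})=\sum_{s\le t}p_{j_s}p_{j_t}\ge\tfrac12Y_S^2 .$$

Taking expectations, the best $j$ in the support of $p$ satisfies

$$\Phi(S\cup\{j\})\le\Phi(S)-\Phi(S)^2/(2P).$$

So each greedy addition raises $1/\Phi$ by at least $1/(2P)$, until $\Phi$ vanishes. As $\Phi(\emptyset)\le P$, we have $\Phi\le2P/(m+2)$ after $m$ additions. With $m=\lfloor8P/\eta\rfloor$ this gives $\Phi\le\eta/4$. By Markov's inequality, the set $U=\{i:(H^Sp)_i>\eta\}$ then has $p$-mass at most $P/4$.

*Step 2: all starting points.* Let $p^0=p$ and $\eta_t=2^{-t-1}\eta$. Apply Step 1 to $(p^t,\eta_t)$ to obtain $S_t$ and $U_t$, and let $p^{t+1}$ be the restriction of $p^t$ to $U_t$. Then $\|p^t\|_1\le4^{-t}P$. Stop when $p^{t+1}=\mathbf 0$, which happens at the latest when $4^{-t}P\le\eta_t$. The union $S$ of the sets $S_t$ satisfies

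$$|S|\le\sum_{t\ge0}8\cdot4^{-t}P/\eta_t=32P/\eta .$$

Before its first visit to the complement of $U_t$, the walk sees only nodes where $p^t=p^{t+1}$. From that visit on, the expected $p^t$-mass it collects before $S$ is at most $\eta_t$, by the strong Markov property and $H^S\le H^{S_t}$. Hence $H^Sp^t\le H^Sp^{t+1}+\eta_t\mathbf 1$. Summing over $t$ completes the proof. ∎

### D. Near-Optimal Epidemic Responses

Taking $y=z^S$ in (8) and applying Lemma 3 already shows that any campaign can be imitated by a small stubborn set. To find such a set without knowing $p$, we use each unsuccessful candidate to reweight the communities, following [16].

**Algorithm 1** (input: the model and a rate $\gamma>0$).

1. If $R(z^{\mathcal A})>e^{-\gamma}$, report infeasibility.
2. For $m=1,\dots,n$, reset $q$ to the indicator vector of $\mathcal A$ and repeat the following $\lfloor3m\log n\rfloor+1$ times.
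   - Construct $S$ by Lemma 3 for the vector $q$ and $\eta=\|q\|_1/m$.
   - If $R(z^S)\le e^{-\gamma}$, return $S$.
   - Otherwise set $h=(H^S)^\top\pi(z^S)$ and replace each $q_j$ by $(1+h_j)q_j$.
3. Return $\mathcal A$.

The algorithm solves polynomially many linear systems and makes $O(n^2\log n)$ evaluations of $z^S$ and of Perron vectors. We treat these operations as exact.

**Theorem 1.** If Algorithm 1 reports infeasibility, then $Q^*(\gamma)=\infty$. Otherwise, the shock-and-hold campaign on its output $S$ gives $\|x(k)\|_\infty\le Ce^{-\gamma k}\|x(0)\|_\infty$ from every initial state, and

$$Q^*(\gamma)\ \le\ \sum_{i\in S}\theta_i\ \le\ \frac{96\chi\Lambda}{\varepsilon}\,Q^*(\gamma+\varepsilon)\qquad\text{for every }\varepsilon>0.\tag{10}$$

*Proof.* The first claim is (8) with $S=\mathcal A$ and $y=z^{\mathcal A}$, since $H^{\mathcal A}p=\mathbf 0$. The decay estimate and the left inequality follow from Proposition 1.

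Take any campaign of finite cost $Q$ that attains rate $\gamma+\varepsilon$. Let $p$ be given by Proposition 2, and put $P=Q/\underline\theta$ and $\nu=\Lambda P/\varepsilon$. If $R(z^S)>e^{-\gamma}$, then (8) with $y=z^S$ shows that the vector $h=(H^S)^\top\pi(z^S)\in[0,1]^n$ satisfies

$$h^\top p\ge\varepsilon/\Lambda.\tag{11}$$

This applies to $S=\emptyset$, so $\nu\ge1$. Let $m=\lceil2\nu\rceil\le3\nu$. If $m>n$, every possible output has size at most $3\nu$.

Suppose $m\le n$, and that stage $m$ rejects $N$ sets. By Lemma 3, $h^\top q\le\|q\|_1/m$ in each round, so each update multiplies $\|q\|_1$ by at most $1+1/m$. On the other hand, $\log(1+h_j)\ge h_j\log2$. With (11), the weights after $N$ updates satisfy

$$\frac{2N\log2}{m}\le\frac{N\log 2}{\nu}\le\sum_{j\in\mathcal A}\frac{p_j}{P}\log q_j\le\log\|q\|_1\le\log n+\frac Nm .$$

Since $2\log2-1>1/3$, we get $N\le3m\log n$. The algorithm therefore returns in stage $m$ or earlier, with $|S|\le32m\le96\nu$.

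In both cases $\sum_{i\in S}\theta_i\le96\chi\Lambda Q/\varepsilon$. The output does not depend on the competing campaign or on $\varepsilon$, so taking the infimum proves (10). ∎

Thus monitoring infections, changing targets and pulsing the input can save at most the factor in (10), once the margin $\varepsilon$ is allowed. No relation between the two networks is needed.

**Remark 1.** The shocks can be given one at a time, which changes only $C$. The spending per step then never exceeds $1+\sum_{i\in S}\theta_i$. The total cost of the shocks is at most that of holding for $1/\underline\theta$ steps. The truncation in (3) is not needed either: the feedback $u_i=1-\theta_ix_i-F_i(z)$ on $S$ produces the same trajectory at no greater cost.

### E. Hardness of Improving the Guarantee

We use the theorem of [20]: for every integer $f\ge3$, it is NP-hard to approximate the minimum size of a vertex cover of an $f$-uniform hypergraph within any constant factor below $f-1$.

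**Theorem 2.** Fix an integer $f\ge10$ and let $\varepsilon=1/(24f)$. Given the model and the set $\mathcal A$, it is NP-hard to compute a number $\hat Q$ with

$$Q^*(\varepsilon)\le\hat Q\le\frac{1}{240\,\varepsilon}\,Q^*(2\varepsilon).$$

This holds even if $\chi=1$, $\Lambda\le2$, and $1/\underline\theta$ is polynomial in $n$.

*Proof.* *Construction.* Let $(U,E)$ be an $f$-uniform hypergraph with minimum cover size $m^*\ge1$. The communities are the vertices $j\in U$, the edges $e\in E$, and one more node $0$. Let $\mathcal A=U$, and set

$$w_{00}=1,\qquad w_{jj}=w_{j0}=\tfrac12,\qquad w_{ee}=\tfrac12,\qquad w_{ej}=\tfrac1{2f}\quad(j\in e).$$

Put $\alpha=3\varepsilon=1/(8f)$, $\eta=\alpha/6$ and $\mu=\varepsilon/n$. The physical graph is complete, with self-loops. Let $\delta_i=\delta_{\min}=1/2$. All infection rates equal $\beta_{\min}=\mu$, except that $\beta_{ee}=1/2+\alpha$ and $\beta_{00}=1/2-\alpha$. Then

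$$M_{ee}(t)=1+\alpha-(\tfrac12+\alpha-\mu)t,\qquad M_{00}(0)=1-\alpha .$$

Let all $\theta_i$ equal $\theta=c_f/n^2$, and put $T_0=\lceil8\eta^{-1}\log(2/\theta)\rceil$. Choose the rational constant $c_f>0$, depending only on $f$, so small that

$$\theta\le\eta/4,\qquad(T_0+2)\frac{\theta n}{\eta}\log\frac2\mu\le\frac\alpha{10}.\tag{12}$$

Assumption 1 holds, and $\Lambda\le1+2\alpha\le2$. We show that

$$\theta m^*/5\le Q^*(0)\le Q^*(\varepsilon)\le Q^*(2\varepsilon)\le\theta m^*.\tag{13}$$

Then $5\hat Q/\theta\in[m^*,fm^*/2]$, and the theorem follows from [20]. The middle inequalities in (13) hold by definition.

*Upper bound.* Let $S$ be a minimum cover. Write $\bar z_e$ for the mean opinion of the vertices of $e$. At $z=z^S$ we have $\bar z_e\ge1/f$ and

$$\theta z_e=\tfrac{1-\theta}2(1-z_e)(\bar z_e-z_e).$$

As $\theta\le1/4$, this forces $z_e\ge1/(2f)$, and so $M_{ee}(z_e)\le1-\alpha$. Every row sum of $M(z^S)$ is then at most $1-\alpha+n\mu=1-2\varepsilon$. Proposition 1 gives $Q^*(2\varepsilon)\le\theta m^*$.

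*Lower bound.* Consider a trajectory with $x(0)\ne\mathbf 0$ and $x(k)\to\mathbf 0$, under a campaign of cost $Q$. We may assume $Q\le\theta n$. All horizons $T$ below are taken along a sequence that realizes the cost. Since $z_0(k)\to0$, each vertex $j$ satisfies

$$z_j(k+1)\le z_j(k)-g(z_j(k))+u_j(k)+o(1),\qquad g(t)=\theta t+\tfrac{1-\theta}2t(1-t).\tag{14}$$

The function $g$ is nonnegative and concave, with $g(\eta)\ge\theta=g(1)$. Hence $g\ge\theta$ on $[\eta,1]$. Let $D(k)=\{j\in U:z_j(k)\ge\eta\}$. Summing (14) gives

$$\theta\sum_{k<T}|D(k)|\le QT+o(T).\tag{15}$$

We now follow the infection along a path $i(k)$. Start late enough that $x\in(0,\eta]^n$ from the preceding step onward. If $D(k)$ is a cover, set $i(k)=0$ and decide again at time $k+1$. Otherwise, choose an edge $e$ disjoint from $D(k)$ and begin a *stay* at $e$. Keep $i(\cdot)=e$ until some $j\in e$ has $z_j\ge2\eta$, and decide again at that time.

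In each completed stay, some $z_j$ rises by at least $\eta$. The stays are disjoint in time, so by (14) at most $QT/\eta+o(T)$ of them begin by time $T$.

During a stay we have $\bar z_e<2\eta$, and $s=1-z_e$ obeys

$$s(k+1)=s(k)+\theta\big(z_e(k)-x_e(k)\big)+\tfrac{1-\theta}2s(k)\big(z_e(k)-\bar z_e(k)\big).$$

By (3) and (4), $s\ge\theta/2$. While $z_e>3\eta$, the value of $s$ grows by a factor of at least $1+\eta/4$ per step, so this lasts at most $T_0$ steps. Once $z_e\le3\eta$, it remains so for the rest of the stay, because its next value is a convex combination of $x_e$, $z_e$ and $\bar z_e$. From then on $M_{ee}(z_e)\ge1+\alpha/2$.

By (5), each step multiplies $x_{i(k)}(k)$ by at least $1-o(1)$ times the $(i(k+1),i(k))$ entry of $M(z(k))$. This entry is always at least $\mu$. Apart from at most $T_0+2$ steps per stay, it is $1-\alpha-o(1)$ at node $0$ and at least $1+\alpha/2$ during stays.

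Let $\phi$ be a limit point of the fraction of time spent at node $0$. Since $x_{i(T)}(T)\le1$, (12) gives

$$0\ge(1-\phi)\log(1+\alpha/2)+\phi\log(1-\alpha)-\alpha/10\ge(0.3-1.5\phi)\alpha,$$

where we used $\log(1+\alpha/2)\ge0.4\alpha$ and $\log(1-\alpha)\ge-1.1\alpha$. Hence $\phi\ge1/5$. Whenever $i(k)=0$ we have $|D(k)|\ge m^*$, so (15) yields $Q\ge\theta m^*/5$. ∎

The instances in this proof use a proper subset $\mathcal A$ and a social network that is not strongly connected. Both are allowed in Theorem 1.

### F. The Cost of Eradication

We now compare the optimal budget with that of constant campaigns. Let

$$a=\Lambda^{-1}\log R_{\max},\qquad\kappa=n\|\pi(\mathbf 0)\|_2^2,$$

and fix $b\in(0,1)$ with $R((1-b)\mathbf 1)<1$. These three numbers depend only on the physical layer. The number $\kappa\ge1$ measures localization, and equals $1$ when $\pi(\mathbf 0)$ is uniform.

Call a constant input *stabilizing* if, for every $\xi>0$, all trajectories with $z(0)=\mathbf 0$ and sufficiently small $x(0)$ satisfy $\sup_k\|x(k)\|_\infty\le\xi$. This is necessary for the asymptotic stability sought in [4].

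**Theorem 3.** Suppose that $\mathcal A=[n]$, all $\theta_i$ equal $\theta$, and $W$ is symmetric. Let $G=(I-(1-\theta)W)^{-1}$.

(i) The eradication budget satisfies

$$\frac{a^3}{256\kappa}\,\theta^2\,n\min_jG_{jj}\ \le\ Q^*(0)\ \le\ \frac{64}{b^2}\,\theta^2\operatorname{tr}G .$$

The upper bound is met by a shock-and-hold campaign with $R(z^S)<1$.

(ii) Every stabilizing constant input costs at least $c\,n\theta/\log(e/\theta)$, where $c>0$ depends only on $a$ and $\kappa$.

(iii) If the factor $1-z_i$ in (4) is replaced by $1$, which gives DeGroot dynamics, then $Q^*(0)\ge a^2n\theta/\kappa$.

*Proof.* Write $K=G^{-1}$ and $\pi=\pi(\mathbf 0)$. Direct expansion gives

$$y_i-F_i(y)=(1-y_i)(Ky)_i+\theta y_i^2.\tag{16}$$

We also use the maximum principle: if $v\le0$ on $S$ and $Kv\le0$ off $S$, then $v\le\mathbf 0$. Indeed, at a positive maximum we would have $(Kv)_i\ge\theta v_i>0$.

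*(i), upper bound.* Apply Lemma 3 with $p_j=\theta G_{jj}$ and $\eta=b^2/2$, so that $|S|\le64\theta\operatorname{tr}G/b^2$. Put

$$\sigma_i=\theta\,\mathbb E_i\sum_{0\le t<\tau_S}(1-\theta)^t .$$

Then $\sigma=0$ on $S$ and $K\sigma=\theta$ off $S$. By the strong Markov property, the visits to $j$ contribute at most $\theta H^S_{ij}G_{jj}$ to $\sigma_i$. Hence $\sigma\le H^Sp\le(b^2/2)\mathbf 1$.

Off $S$, the vector $s=\mathbf 1-z^S$ satisfies $(1-\theta)s_i(s_i-(Ws)_i)=\theta(1-s_i)$. Since $s_i^2-s_j^2\le2s_i(s_i-s_j)$, its entrywise square obeys

$$(Ks^2)_i\le\theta s_i^2+2\theta(1-s_i)\le2\theta\qquad(i\notin S).$$

The maximum principle gives $s^2\le2\sigma\le b^2\mathbf 1$. Thus $z^S\ge(1-b)\mathbf 1$ and $R(z^S)<1$, and Proposition 1 applies.

*(i), lower bound.* Let a campaign of finite cost $Q$ attain rate $0$, and let $p$ be given by Proposition 2. Lemma 3 with $\eta=a/2$ gives a set with $|S|\le64Q/(a\theta)$. By (8) with $y=\mathbf 0$, we have $\pi^\top z^S\ge a/2$.

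By (16), $Kz^S\le0$ off $S$, so the maximum principle gives $z_i^S\le\sum_{j\in S}G_{ij}/G_{jj}$. The columns of $G$ sum to $1/\theta$. The Cauchy–Schwarz inequality now yields

$$\frac{a^2}4\le\frac\kappa n\|z^S\|_2^2\le\frac\kappa n\mathbf 1^\top z^S\le\frac{\kappa|S|}{n\theta\min_jG_{jj}},$$

and the bound on $|S|$ gives the claim.

*(ii).* Let $u$ be stabilizing, with cost $Q$, and fix $\xi\in(0,1)$. Put $\hat u_i=\min\{1,u_i+\xi\}$ and $g_i(t)=\min\{1,\hat u_i/(1-t)\}$, with $g_i(1)=1$. Then $\int_0^1g_i=\psi(\hat u_i)$, where $\psi(t)=t\log(e/t)$ is increasing and concave on $[0,1]$. Let $y$ minimize

$$\tfrac12y^\top Ky-\sum_i\int_0^{y_i}g_i(t)\,dt$$

over $[0,1]^n$. Comparison with $\mathbf 0$ and Jensen's inequality give

$$\theta\|y\|_2^2\le y^\top Ky\le2n\,\psi\big(\min\{1,Q/n+\xi\}\big).\tag{17}$$

If $y_i<1$, optimality gives $g_i(y_i)\le(Ky)_i\le y_i<1$. Hence $g_i(y_i)=(u_i+\xi)/(1-y_i)$, and (16) shows that $F_i(y)+u_i+\xi\le y_i$.

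Take a trajectory with $z(0)=\mathbf 0$, $x(0)\ne\mathbf 0$ and $\sup_k\|x(k)\|_\infty\le\xi$. By Lemma 1(i) and induction, $z(k)\le y$ for all $k$. Lemma 2, with reference point $\mathbf 0$, gives

$$V(k+1)-V(k)\ge\Lambda(a-\pi^\top y)+\log(1-\xi)\qquad(k\ge n).$$

Since $V\le0$, the right side cannot be positive. Combine this with $(\pi^\top y)^2\le\kappa\|y\|_2^2/n$ and (17), and let $\xi\to0$. For $\bar u=\min\{1,Q/n\}$ we obtain

$$\bar u\log(e/\bar u)\ge a^2\theta/(2\kappa).$$

As $\psi(t)\le2\sqrt t$, this implies $\bar u\ge(a^2\theta/(4\kappa))^2$. Inserting that bound in the logarithm proves (ii).

*(iii).* Here $\mathbf 1^\top z(k+1)\le(1-\theta)\mathbf 1^\top z(k)+\theta\mathbf 1^\top x(k)+\mathbf 1^\top u(k)$. For a campaign of cost $Q$ that attains rate $0$, let $\bar z$ be a limit point of the time averages of $z$ along horizons that realize the cost. Then $\mathbf 1^\top\bar z\le Q/\theta$. Lemma 2 gives $\pi^\top\bar z\ge a$. Hence $a^2\le\kappa\|\bar z\|_2^2/n\le\kappa Q/(n\theta)$. ∎

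**Remark 2.** If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of the social Laplacian $I-W$, then

$$\theta\operatorname{tr}G=\sum_{m=1}^n\frac{\theta}{\theta+(1-\theta)\lambda_m}.$$

This is also the expected number of roots of the random spanning forest that Avena and Gaudillière [21] use to produce sets with small mean hitting times.

## IV. Examples

The examples below are analytical. Take a connected regular undirected physical graph with homogeneous rates, and fix the recovery rates and the total infection rates of a community. Then $\kappa=1$, and $a$ and $b$ do not depend on $n$. Assume the setting of Theorem 3, with $n\ge1/\theta$.

If the social Laplacian has a spectral gap bounded away from zero, then

$$\max\{1,1/(n\theta)\}\le G_{jj}\le1/(n\theta)+O(1).$$

On a torus of side $N$ and fixed dimension $d$, with $w_{ii}=1/2$ and equal weights on nearest neighbors, all $G_{jj}$ are equal. The eigenvalues satisfy $\lambda_m\asymp\|m\|_2^2/N^2$ for $m\in\mathbb Z^d\cap(-N/2,N/2]^d$, and can be summed in Remark 2. Theorem 3(i) gives the following orders.

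| Social network | Optimal budget per community, $Q^*(0)/n$ |
|---|---|
| Ring | $\theta^{3/2}$ |
| Two-dimensional torus | $\theta^2\log(e/\theta)$ |
| Torus with $d\ge3$, or expander | $\theta^2$ |

In every row, a stabilizing constant campaign costs at least order $\theta/\log(e/\theta)$ per community, however it is allocated. Its ratio to the optimum is therefore unbounded as $\theta\to0$.

For a concrete case, take $W=\frac12I+\frac1{2n}\mathbf 1\mathbf 1^\top$. Outside $S$, the vector $z^S$ has a common value $y$, determined by

$$\frac{|S|}n=\frac{2\theta y}{(1-\theta)(1-y)^2}.$$

Let $n=10^4$, $\theta=10^{-3}$ and $R(t\mathbf 1)=1.06-0.2t$, so that the critical opinion is $0.3$. A uniform constant campaign needs $0.3n\theta=3$ units per step to sustain that opinion. Thirteen stubborn communities give $y>0.3$. They eradicate the epidemic from every initial state for $0.013$ units per step, after a single expense of $13$ units.

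## V. Conclusion

Under Assumption 1, we have given a bicriteria solution of the budgeted eradication problem raised in [4]. A fixed set of stubborn communities competes with every feedback policy, within a factor that does not involve the size of the networks. In general, improving the order of this factor in the rate margin is NP-hard. On the networks of Section IV, polar stubbornness lowers the order of the eradication budget, and constant campaigns cannot reach the lower order.

The saving relies on two features of the model: susceptibility vanishes at the extreme opinion, and the cost is linear in the input. It remains open how much of it survives when these are relaxed, and whether the condition on the self-weights can be removed.
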